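\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\title{No spurious critical points at low loss in arbitrarily over-parameterized shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a one-hidden-layer ReLU network with a linear skip connection to a planted ReLU network on Gaussian inputs. Both networks may have output weights of either sign, and the planted network may have more units than there are input dimensions. We prove that every critical point of the unregularized population loss below a certain level is a global optimum, at every width. The level is inverse polynomial in the size and conditioning of the planted network and in the smaller of two numbers: the input dimension and the logarithm of the size of the weights. Such a theorem was known only for nonnegative output weights, where units cannot cancel. It follows that every spurious critical point misses some planted direction, and that greedy training recovers the planted function exactly after polynomially many units. We also show that gradient descent with weight decay, started below this level, reaches test error $\epsilon$ in polynomially many steps from $d\cdot\mathrm{poly}(1/\epsilon)$ noisy samples, however far the number of parameters exceeds the number of samples.
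\end{abstract}

\section{Introduction}
\subsection{Motivation}
Why does local search succeed on networks with many more parameters than they need? Soltanolkotabi, Javanmard and Lee \cite{SJL} gave two answers for one hidden layer. With quadratic activations, a wide enough network has no spurious local minima. With smooth activations, gradient descent drives the training error to zero, provided the network has the planted width and starts near the planted weights. They left open the landscape for other activations, the non-differentiable case, and generalization.

For the ReLU the first answer fails as stated, since spurious local minima exist \cite{SS18,ZGBL}. What one can hope for is that all of them have \emph{large loss}, uniformly in the width. This is far from automatic. A wide network can have tiny loss while being nowhere near the planted weights, because many large units of opposite signs can almost cancel. Each added unit creates more such configurations, and they could conceivably contain traps ever closer to zero loss. Existing local theories exclude cancellation, either by requiring nonnegative output weights \cite{ZGJ} or by requiring the weights to have nearly minimal norm \cite{ZG}.

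This paper shows that cancellation creates no traps at low loss. The proof never matches units to planted units. Instead it deforms all units together, and shows that the identities satisfied at a critical point are incompatible with a small nonzero residual.

\subsection{Problem formulation and models}
Let $\phi(t)=\max(t,0)$. We train a network with $k$ hidden units and a linear skip connection,
\[
f_\theta(x)=b\cdot x+\sum_{j=1}^k v_j\,\phi(w_j\cdot x),\qquad \theta=(b,v,W),
\]
where $x\in\R^d$ and $W\in\R^{k\times d}$ has rows $w_j$. The target is a planted network
\[
f^*(x)=b^*\cdot x+\sum_{i=1}^r v_i^*\,\phi(u_i\cdot x),\qquad |u_i|=1,\qquad |b^*|+\sum_{i=1}^r|v_i^*|\le1 .
\]
Here $|\cdot|$ is the Euclidean (or Frobenius) norm. We measure the complexity of $f^*$ by any number $M\ge3$ such that
\begin{equation}\label{M}
|v_i^*|\ge 1/M\quad\text{and}\quad 1-(u_i\cdot u_l)^2\ge 1/M^2\qquad\text{for all $i$ and all $l\ne i$}.
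\end{equation}
In particular $r\le M$. Every bias-free one-hidden-layer ReLU network takes this form after rescaling the labels and merging parallel units by means of $\phi(-t)=\phi(t)-t$. No relation between $r$ and $d$ is assumed. For $r$ units of equal magnitude with random directions and $d\ge2$, $M$ is polynomial in $r$ with high probability.

We wish to understand the population loss
\[
\cL(\theta)=\tfrac12\,\E\big(f_\theta(x)-f^*(x)\big)^2,\qquad x\sim\mathcal N(0,I_d).
\]
Gradients are computed with the convention $\phi'(0)=0$.

\section{Main results}
The first set of results describes the critical points of $\cL$. The second concerns gradient descent on a finite noisy sample.

\subsection{Landscape analysis at arbitrary width}

\begin{theorem}\label{main}
There is a numerical constant $C$ such that the following holds for every planted network obeying \eqref{M}, every width $k$ and every $\theta$. Set
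\[
B=3+\sum_{j=1}^k|v_j||w_j|\qquad\text{and}\qquad D=\min(d,\log B).
\]
If $0<\cL(\theta)\le (MD)^{-C}$, then
\begin{equation}\label{loj}
\sum_{j=1}^k|w_j|\,|\nabla_{w_j}\cL(\theta)|+B\,|\nabla_b\cL(\theta)|\ \ge\ \frac{\cL(\theta)}{\big(MD\log(1/\cL(\theta))\big)^{C}} .
\end{equation}
In particular, every critical point has either $\cL(\theta)=0$ or $\cL(\theta)>(MD)^{-C}$.
\end{theorem}

The theorem can be read in two ways. With no restriction on the weights, there are no spurious local minima and no saddle points below the level $(Md)^{-C}$. If the weights are at most exponentially large, say $B\le e^M$, the same holds below $M^{-2C}$, a level that depends on neither the width nor the dimension. The gradient in $v$ does not appear in \eqref{loj}. The result therefore also applies when the output weights are frozen at arbitrary values.

Polynomial dependence on both quantities in \eqref{M} is necessary. Take two planted units with equal weights at a small angle $\vartheta$, put one unit on their bisector, and optimize $b$ and $v$. By symmetry this is a critical point, and its loss lies in $(0,\vartheta^2]$. Likewise, if $r=2$ and $u_1\perp u_2$, a single unit at $u_1$ gives a critical point with loss in $(0,(v_2^*)^2]$. Splitting the unit into equal copies reproduces both examples at every width.

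Two consequences involve no assumption on the loss.

\begin{corollary}\label{cor}
Let $C$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $\theta$ be a critical point. If every $u_i$ lies within distance $(MD)^{-C}$ of $\pm w_j/|w_j|$ for some $j$, then $\cL(\theta)=0$, whatever the other units do.
\item[(b)] Start from any critical point and repeat the following round. Add a unit $\phi(w\cdot x)$, $|w|=1$, whose correlation with the residual is at least half the largest possible in absolute value, and give it the best output weight. Then move to any critical point with no larger loss. After $\lceil (Md)^{C}\rceil$ rounds the loss is exactly zero.
\end{itemize}
\end{corollary}

Part (a) says that the only way to be stuck is to have missed a planted direction. Part (b) turns the classical $1/k$ rate of greedy approximation \cite{Barron,Bach} into exact recovery at polynomial width.

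\subsection{Local convergence analysis with finitely many samples}
Now suppose we observe $n$ independent copies $(x_a,y_a)$ of a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f^*(x)+\xi$. We run gradient descent on
\[
\widehat\cL_\lambda(\theta)=\frac1{2n}\sum_{a=1}^n\big(f_\theta(x_a)-y_a\big)^2+\frac\lambda2\big(|v|^2+|W|^2\big).
\]

\begin{theorem}\label{gd}
There is a numerical constant $C$ such that the following holds. Let $0<\lambda<1/3$, and assume
\[
\E\xi^2\le1,\qquad \E\big(\E[\xi\mid x]\big)^2\le\lambda^{10},\qquad n\ge d\,\lambda^{-13}.
\]
Then with probability at least $1-\lambda$, simultaneously for all widths $k$ and all initial points $\theta_0$ with $|v_j|\le|w_j|$ for every $j$ and
\begin{equation}\label{init}
\cL(\theta_0)+\lambda|W_0|^2+2\sqrt\lambda\le\big(M\log(1/\lambda)\big)^{-C},
\end{equation}
the updates $\theta_{\tau+1}=\theta_\tau-\lambda^2\nabla\widehat\cL_\lambda(\theta_\tau)$ obey
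\[
\cL(\theta_\tau)\le2\sqrt\lambda\qquad\text{for all }\tau\ge\lambda^{-8}.
\]
\end{theorem}

To reach a small test error $\epsilon$, take $\lambda=\epsilon^2/4$. The sample size is then linear in $d$ and the number of steps is independent of $d$. Neither depends on $k$, so the theorem covers the regime $kd\gg n$. The labels may be noisy and slightly misspecified.

The condition $|v_j|\le|w_j|$ can be arranged by rescaling units, without changing $f_\theta$. The last two terms on the left of \eqref{init} are harmless once $\lambda$ is polynomially small in $M$ and $|W_0|$. Thus \eqref{init} asks only for a small initial \emph{loss}. The weights need not be close to the planted ones, and their norm need not be close to minimal.

\begin{remark}
These results do not say how to reach the stated level in polynomial time. For general planted networks, lower bounds for correlational statistical queries \cite{GGJKK,DKKZ} indicate that gradient methods cannot. The proofs use the skip connection, the Gaussian inputs and the absence of biases, and we make no claim without them. No exponent has been optimized.
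\end{remark}

\section{Related work}
The closest result is due to Zhou, Ge and Jin \cite{ZGJ}. They use the absolute value activation, which amounts to the ReLU once the linear part is fitted. They prove a gradient inequality like \eqref{loj} below an inverse polynomial level, at every width. All output weights in both networks must be nonnegative, and they point to cancellation as the obstacle to removing this assumption. Theorem \ref{main} removes it, at the cost of logarithmic factors.

Zhou and Ge \cite{ZG} allow both signs, in essentially our architecture, but study the loss with weight decay $\lambda$. Their inequality requires the regularized objective to be within $O(\lambda^{9/5})$ of its minimum. This forces the weights to have nearly minimal norm, and it says nothing at $\lambda=0$. The analyses in \cite{Chizat,AS} also rely on a regularizer and on dual certificates, as does the finite termination result of \cite{DDPS} for a greedy method.

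At the planted width the loss is locally strongly convex under suitable assumptions \cite{Zhong}. With extra units, convexity and the Polyak--\L ojasiewicz inequality both fail near the global optima \cite{SYS}. Trajectories have been analyzed for a single planted unit \cite{XD}, for a linear target \cite{TXS}, for two units \cite{LLWW}, and for constantly many units after weak recovery \cite{ZLC}. Zimmermann et al.\ \cite{ZGBL} show that a skip connection removes spurious local minima at all loss levels when the output weights are nonnegative, the planted directions lie in a plane and $k\ge r$. A separate line of work that grew out of \cite{SJL} bounds the training error when $n\lesssim kd$ by linearizing the network \cite{OS,MZ}.

We borrow several ideas. The splitting into even and linear parts, and the use of a high moment to find a unit near each planted unit, come from \cite{ZGJ}. The Hermite expansion of the loss follows \cite{GLM}. Testing a critical point against a dilation is Pohozaev's device \cite{Poh}, and the summation over scales in Section \ref{low} is a form of Widman's hole filling \cite{Wid}. The balance between layers used in Section \ref{conv} is a version of the one in \cite{DHL}.

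\section{Preliminaries and notations}
\subsection{Notations}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal N(0,I_d))$. For a unit vector $e$ we set $x_e=e\cdot x$ and $\partial_e=e\cdot\nabla$, so that multiplication by $x_e$ equals $\partial_e+\partial_e^*$. The operator $N=x\cdot\nabla-\Delta$ multiplies the Hermite component of degree $p$ by $p$. We set $G=(N+1)^{-1/2}$ and let $\Pi_{<K}$ be the projection onto degrees below $K$. The letters $c,C$ denote positive numerical constants that may differ between occurrences, and $\asymp$ means equality up to such constants.

\subsection{Derivative calculations}
Units with $w_j=0$ contribute nothing and are ignored. Put $\bar w_j=w_j/|w_j|$ and $c_j=v_j|w_j|$. Let $\nu$ be the signed measure on the sphere with mass $v_i^*$ at $u_i$ and mass $-c_j$ at $\bar w_j$. Its total variation is at most $B$. Define
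\[
R(x)=\int|w\cdot x|\,d\nu(w),\qquad \rho=\|R\|,\qquad g(w)=\E\big[R(x)\,|w\cdot x|\big].
\]
Then $\nabla g(w)=\E[R(x)\sgn(w\cdot x)x]$, so $|\nabla g|\le\rho$ and $g(w)=w\cdot\nabla g(w)$. Also $\rho^2=\int g\,d\nu$.

Since $\phi(t)=(t+|t|)/2$, we have $f^*-f_\theta=R/2+\beta\cdot x$ for a vector $\beta$. Even and odd functions are orthogonal, so
\begin{equation}\label{grad}
\cL=\frac{\rho^2}8+\frac{|\beta|^2}2,\qquad \nabla_b\cL=-\beta,\qquad \nabla_{w_j}\cL=-v_jh_j,\qquad \partial_{v_j}\cL=-w_j\cdot h_j,
\end{equation}
where $h_j=\E[(f^*-f_\theta)\phi'(w_j\cdot x)x]=\frac14\nabla g(\bar w_j)+\frac12\beta$.

\subsection{Useful identities involving Hermite expansions}
Fix a unit vector $u$. Write $x=zu+x'$ with $x'\perp u$, and write $m=w\cdot u$ for $w$ on the sphere. Let $H_q$ be the orthonormal Hermite polynomials. We expand a function in orthogonal blocks,
\[
F=\sum_{q,\ell\ge0}(-1)^{\lfloor p/2\rfloor}H_q(z)\,F_{q,\ell}(x'),\qquad p=q+\ell,
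\]
where $F_{q,\ell}$ has Hermite degree exactly $\ell$ in $x'$. Even functions have only blocks with even $p$. We call
\[
\omega_{q,\ell}=\frac{p+1}{\ell+1}
\]
the \emph{scale} of the block. Informally, blocks of scale $\omega$ see the part of $\nu$ at distance about $\omega^{-1/2}$ from $\pm u$.

Let $\alpha_q=\sqrt{(q+1)(q+2)}$. We use three operators, the first of which acts only on even functions:
\[
(SF)_{q,\ell}=\frac{\alpha_q}{p-1}F_{q+2,\ell},\qquad (TF)_{q,\ell}=\frac q{p+1}F_{q,\ell},\qquad Z=z\partial_u .
\]
Thus $S=(1-N)^{-1}\partial_u^2$ and $(ZF)_{q,\ell}=qF_{q,\ell}-\alpha_qF_{q+2,\ell}$.

A Lipschitz function that is positively homogeneous of degree one obeys $\Delta F=(1-N)F$ in the sense of distributions. For $F=|w\cdot x|$ with $|w|=1$ we also have $\partial_u^2F=m^2\Delta F$, and so $SF=m^2F$. Hence $S$ reweights the units:
\begin{equation}\label{var}
S^tR=\int m^{2t}|w\cdot x|\,d\nu,\qquad
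\ip R{S^tR}=\int m^{2t}g\,d\nu,\qquad
\ip R{x_e\partial_uS^tR}=\int m^{2t+1}\,e\cdot\nabla g\,d\nu .
\end{equation}

For fixed $\ell$, let $q_0\in\{0,1\}$ have the parity of $\ell$. Define $\sigma_{q_0}=1$ and $\sigma_{q+2}=(p-1)\sigma_q/\alpha_q$. Then
\[
(S^tF)_{q,\ell}=\frac{\sigma_q}{\sigma_{q+2t}}F_{q+2t,\ell}.
\]
For $\ell\le2$ we have $\sigma_{q+2}/\sigma_q=1+(\ell-\frac52)/q+O(q^{-2})$. For $\ell\ge3$, the bound $\alpha_q\le q+\frac32$ gives $\sigma_q/\sigma_{q+2}\le\exp(-(\ell-\frac52)/(p+1))$. With $\gamma=(2\ell-5)/4$, it follows that
\begin{equation}\label{sigma}
|\sigma_q|\asymp(q+1)^{\gamma}\quad(\ell\le2),\qquad\qquad
0<\frac{\sigma_q}{\sigma_{q+2t}}\le\Big(1+\frac{2t}{p+1}\Big)^{-\gamma}\quad(\ell\ge3).
\end{equation}
In particular,
\begin{equation}\label{Snorm}
\|S^tF\|\le C(t+1)^{5/4}\|F\|.
\end{equation}
This is what makes cancellation manageable: if the units nearly cancel, they still nearly cancel after a smooth reweighting.

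The functions $|z|$ and $\sgn(z)x_e$, for $e\perp u$, are homogeneous and obey $\Delta F=\partial_u^2F$. They are therefore fixed by $S$. So their coefficient sequences are nonzero numerical multiples of $(\sigma_q)$, with $\ell=0$ and $\ell=1$ respectively. Pairing them with $R$ gives
\begin{equation}\label{jet}
\Big\|\sum_q\sigma_qR_{q,\ell}\Big\|\le C|\nabla g(u)|\qquad(\ell=0,1).
\end{equation}

The first lemma compares $S$ with the diagonal operator $T$. Brackets denote commutators.

\begin{lemma}\label{ST}
Let $s\ge1$, let $e$ be $u$ or a unit vector orthogonal to $u$, and let $X=x_e\partial_u$. Then
\begin{gather}
\|[x_e,T^s]F\|\le Cs\|GF\|,\qquad \|[X,T^s]F\|\le Cs\|F\|,\qquad \|[Z,T^s]F\|\le Cs\|T^{s-1}(1-T)F\|,\label{comm}\\
\|G^{-1}(S^s-T^s)R\|\le C\sum_{t=0}^{s-1}\Big(\|T^tzS^{s-1-t}R\|+\|GS^{s-1-t}R\|\Big),\label{tele}\\
\ip R{XS^sR}=\ip{x_eR}{\partial_u(S^s-T^s)R}+\tfrac12\ip{(x_ez-e\cdot u)R}{T^sR}+\tfrac12\ip R{[X,T^s]R}.\label{symm}
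\end{gather}
\end{lemma}

The second is a one-sided bound of Hardy type. For an integer $J\ge2$ put
\[
\psi_J(S)=\Big(\frac1J\sum_{t=J}^{2J-1}S^t\Big)^2,\qquad \chi_J(\omega)=\min\Big(\frac\omega J,\frac J\omega\Big)^{1/4}.
\]

\begin{lemma}\label{cut}
We have
\[
\ip R{\psi_J(S)R}\le\sum_{\omega_{q,\ell}\ge J}\|R_{q,\ell}\|^2+C\sum_{q,\ell}\chi_J(\omega_{q,\ell})\|R_{q,\ell}\|^2+CJ^{3/2}|\nabla g(u)|^2 .
\]
\end{lemma}

It is essential that the first sum has coefficient exactly one. Both lemmas are proved in Appendix \ref{appA}.

\subsection{A useful probabilistic bound}
Let $\widehat\E$ denote the sample average. The next lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{unif}
Let $\lambda$ be smaller than a suitable numerical constant, and let $\E\xi^2\le1$ and $n\ge d\lambda^{-13}$. With probability at least $1-\lambda$,
\[
\big|(\widehat\E-\E)[A\,I\,x]\big|\le\lambda^5
\]
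for all $A\in\{\xi\}\cup\{\phi(w'\cdot x):|w'|=1\}$ and all $I\in\{1\}\cup\{\phi'(w\cdot x):w\in\R^d\}$.
\end{lemma}

\section{Proof of landscape results}
\subsection{The key proposition}
Both theorems rest on the following statement. The numbers $\kappa_j$ vanish in the proof of Theorem \ref{main}. They account for weight decay in the proof of Theorem \ref{gd}.

\begin{proposition}\label{key}
There is a numerical constant $C_*$ with the following property. Suppose $\rho>0$ and $Q\ge\max(M,D,\log(1/\rho))$. For any $\kappa_1,\dots,\kappa_k\ge0$, set
\[
\kappa=\sum_j\kappa_j,\qquad \Gamma=\sum_j\big|c_j\nabla g(\bar w_j)-\kappa_j\bar w_j\big|,\qquad \delta=Q^{-C_*}.
\]
Then the three inequalities
\begin{equation}\label{contra}
\rho\le\delta,\qquad \kappa\le\delta\rho,\qquad \Gamma\le\delta\rho^2
\end{equation}
cannot all hold.
\end{proposition}

\subsection{Proof of Proposition \ref{key}}
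Assume \eqref{contra}. After replacing $Q$ by a fixed power of $\lceil Q\rceil$, we may assume that $Q$ is an integer larger than any given numerical constant. Note that $\rho\ge e^{-Q}$, and that either $d\le Q$ or $B\le e^Q$. We reach a contradiction in five steps.
\begin{enumerate}
\item \emph{(Reweighting and dilating.)} We record what near-criticality says about two collective deformations of the units.
\item \emph{(Gradients at the planted units.)} We show that $|\nabla g(u_i)|$ is much smaller than $\rho$.
\item \emph{(Removing low degrees.)} We show that almost all of $R$ has high Hermite degree.
\item \emph{(Localizing.)} We show that the part of $R$ attached to $u_i$ lives near the hyperplane $u_i^\perp$.
\item \emph{(Dilation.)} We evaluate the effect of a dilation on such a function and contradict Step 1.
\end{enumerate}
Operators with a subscript $i$ refer to $u=u_i$.

\subsubsection{Reweighting and dilating}
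Let $s_0=Q^4$. For $s\ge s_0$ we have $r(1-M^{-2})^{s/2}\le Qe^{-Q^2/2}\le\rho^3$. So the Gram matrix of the tensors $u_i^{\otimes s}$ has norm at most $1+\rho^3$, and
\begin{equation}\label{gram}
\sum_i(u_iu_i^T)^{\otimes s}\preceq(1+\rho^3)I.\qquad\text{In particular, }\sum_i(w\cdot u_i)^{2s}\le1+\rho^3\text{ for }|w|=1.
\end{equation}
In \eqref{var} with $u=u_i$ and $t=s$, the other planted units contribute at most $\rho^3$. Replacing every $c_j\nabla g(\bar w_j)$ by $\kappa_j\bar w_j$ costs at most $\Gamma$. With $m_{ij}=u_i\cdot\bar w_j$ we obtain
\begin{align*}
\ip R{S_i^sR}&=v_i^*g(u_i)-\sum_j\kappa_jm_{ij}^{2s}+O(\delta\rho^2),\\
\ip R{Z_iS_i^sR}&=v_i^*g(u_i)-\sum_j\kappa_jm_{ij}^{2s+2}+O(\delta\rho^2),\\
\rho^2&=\sum_iv_i^*g(u_i)-\kappa+O(\delta\rho^2).
\end{align*}
Since $\kappa_j\ge0$, these identities and \eqref{gram} give, for all $s'\ge s\ge s_0$,
\begin{gather}
\sum_i\ip R{S_i^sR}\ge(1-CQ\delta)\rho^2,\qquad \sum_i\ip R{Z_iS_i^sR}\ge(1-CQ\delta)\rho^2,\label{stat1}\\
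\ip R{(S_i^s-S_i^{s'})R}\le C\delta\rho^2.\label{stat2}
\end{gather}

\subsubsection{Gradients at the planted units}
We first claim that for all unit vectors $u,e$ and all $t\ge0$,
\begin{equation}\label{mom}
\|(1+x_e^2)S^tR\|\le CQ(t+1)^{5/4}\rho .
\end{equation}
Let $F=S^tR$. If $d\le Q$, homogeneity gives $\E|x|^4F^2=(d+2)(d+4)\E F^2$, and \eqref{Snorm} proves the claim.

If $B\le e^Q$, then $\|F\|_{L^4}\le2B$ by \eqref{var}. On the set $x_e^2\le C_1Q$ we use \eqref{Snorm}. By H\"older's inequality, the complement contributes at most $CBe^{-cC_1Q}$. This is at most $\rho$ when the constant $C_1$ is large, which proves \eqref{mom}.

Together with \eqref{tele}, the claim yields
\begin{equation}\label{crude}
\|G^{-1}(S^t-T^t)R\|\le(Qt)^C\rho\qquad(t\ge1).
\end{equation}
Since $\|\partial_uF\|\le\|G^{-1}F\|$, every term on the right of \eqref{symm} with $s=s_0$ is at most $Q^C\rho^2$ in absolute value. For $u=u_i$, \eqref{var} shows that the left side equals $v_i^*\,e\cdot\nabla g(u_i)$ up to an error $\kappa+\Gamma+\rho^3$. This holds for $e=u_i$ and for all unit $e\perp u_i$. By \eqref{M} and \eqref{contra},
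\begin{equation}\label{smalljet}
|\nabla g(u_i)|\le Q^C\delta\rho .
\end{equation}

\subsubsection{Removing low degrees}\label{low}
Let $K\ge s_0$ be an integer, and suppose $\delta\le K^{-C}$ for a large enough numerical constant $C$. Define a measure $\mu$ on $[K^2,\infty)$ as follows. For each $i$, expand $R$ with respect to $u_i$. For each block of scale at least $K^2$, place mass $\|R_{q,\ell}\|^2$ at the point $\omega_{q,\ell}$.

We begin by bounding the total mass of $\mu$. Identify the degree $p$ component of $R$ isometrically with a symmetric tensor in $(\R^d)^{\otimes p}$. The block $(q,\ell)$ consists of tensors with exactly $q$ factors along $u_i$. For $p\ge K$, the projection $(u_iu_i^T)^{\otimes K}\otimes I$ keeps different blocks orthogonal. By symmetry, it retains the fraction $\binom qK/\binom pK\ge1-K\ell/p$ of the squared norm of each block. If $\omega_{q,\ell}\ge K^2$, then $p\ge K$ and this fraction is at least $1-1/K$. Summing over $i$ and using \eqref{gram}, we find
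\begin{equation}\label{mass}
\mu[K^2,\infty)\le\rho^2-\|\Pi_{<K}R\|^2+C\rho^2/K .
\end{equation}

Now let $K^7\le J\le K^8$. The operator $\psi_J(S)$ is a convex combination of powers $S^t$ with $t\ge s_0$, so the first bound in \eqref{stat1} applies to it. We combine that bound with Lemma \ref{cut}. The blocks of scale below $K^2$ contribute at most $CrK^{-5/4}\rho^2\le C\rho^2/K$. By \eqref{smalljet}, the gradient terms contribute at most $\rho^2/K$. Hence
\[
\rho^2\le\mu[J,\infty)+C\int\chi_J\,d\mu+C\rho^2/K.
\]
Adding \eqref{mass}, we arrive at
\begin{equation}\label{hole}
\|\Pi_{<K}R\|^2+\mu[K^2,J)\le C\int\chi_J\,d\mu+C\rho^2/K .
\end{equation}
In words, the energy at all scales below $J$ is controlled by the energy near the scale $J$.

Take $J_t=2^tK^7$ for $t\ge0$, and let $0<\eta\le1/8$. We use \eqref{hole} when $2^t\le K$. When $2^t>K$, its left side is at most $C\rho^2$ by \eqref{mass}. Put $\Phi(\omega)=\min(1,J_0/\omega)^\eta$. Summing geometric series gives
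\[
\sum_{t\ge0}2^{-\eta t}\,\one\{\omega<J_t\}\ge\frac c\eta\,\Phi(\omega),\qquad\qquad \sum_{t\ge0}2^{-\eta t}\chi_{J_t}(\omega)\le C\,\Phi(\omega),
\]
with constants independent of $\eta$. Multiplying the $t$th inequality by $2^{-\eta t}$ and summing, we obtain
\[
\frac c\eta\Big(\|\Pi_{<K}R\|^2+\int\Phi\,d\mu\Big)\le C\int\Phi\,d\mu+\frac C\eta K^{-\eta}\rho^2 .
\]
Fix $\eta$ to be a numerical constant so small that the integral on the right is absorbed by the left side. Then
\[
\|GR\|^2\le\|\Pi_{<K}R\|^2+\rho^2/K\le CK^{-\eta}\rho^2.
\]
We take $K$ to be a large power of $Q$. For any prescribed constant $A_1$, a large enough $C_*$ then ensures
\begin{equation}\label{high}
\|GR\|\le\varepsilon\rho\quad\text{and}\quad\delta\le\varepsilon,\qquad\text{where }\varepsilon=Q^{-A_1}.
\end{equation}

\subsubsection{Localizing}
Fix $u=u_i$. Let $\zeta=Q^{-A_2}$ for an integer $A_2\ge1$, and let $s_1=Q^4\zeta^{-2}$. We will choose $A_2$ first and $A_1$ afterwards. The constants $c,C$ below depend on neither. We write $\oo$ for any quantity bounded in absolute value by $\varepsilon^cs_1^C$, and $F\approx F'$ when $\|F-F'\|\le\oo\rho$.

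Let $0\le t\le s_1$. Since $S^t$ lowers the degree by exactly $2t$, \eqref{Snorm} and \eqref{high} give $\|GS^tR\|\le\varepsilon s_1^C\rho$. The inequality $\|F\|^2\le\|GF\|\|G^{-1}F\|$ and \eqref{crude} then show that $S^tR\approx T^tR$.

For $s_0\le t\le s_1$, \eqref{stat2} now gives $\ip R{(T^{s_0}-T^t)R}\le\oo\rho^2$. As $0\preceq T^{s_0}-T^t\preceq1$, this implies $T^{s_0}R\approx T^tR$. With $Y=S^{s_0}R$ we have shown
\begin{equation}\label{Y}
Y\approx S^tR\approx T^tR\quad(s_0\le t\le s_1),\qquad (1-T)Y\approx0,\qquad GY\approx0,\qquad \|Y\|\le(1+\oo)\rho .
\end{equation}
Moreover, for $F=S^{t'}R$ and $t,t'\le s_1$, \eqref{comm} and \eqref{mom} give
\begin{equation}\label{move}
\ip{x_eF}{T^tx_eF}=\ip{x_e^2F}{T^tF}+\oo\rho^2\qquad(e=u\text{ or }e\perp u).
\end{equation}
The goal of this step is the bound
\begin{equation}\label{slab}
\|zY\|\le\big(Q^C\zeta^{1/4}+\oo\big)\rho .
\end{equation}

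\medskip\noindent\textbf{Case I: $d\le Q$.} Complete $u$ to an orthonormal basis. By \eqref{Y}, \eqref{move} and \eqref{mom}, every basis vector $e$ satisfies
\begin{equation}\label{caseI}
\ip{x_eY}{(1-T)x_eY}=\oo\rho^2 .
\end{equation}
For $p\ge1$ we have $q/p\ge q/(p+1)$ and $\ell/p\le(\ell+1)/(p+1)$. Therefore every $F$ obeys
\[
\|G\partial_uF\|^2\ge\ip F{TF},\qquad\qquad \|G\partial_eF\|^2\le\ip F{(1-T)F}\quad(e\perp u).
\]
Since $Y$ is homogeneous of degree one,
\[
\partial_u(zY)=(d+1)Y-\sum_{e\ne u}\partial_e(x_eY).
\]
Applying $G$ and using \eqref{caseI}, we get $\ip{zY}{TzY}=\oo\rho^2$. Adding \eqref{caseI} with $e=u$ gives $\|zY\|^2=\oo\rho^2$.

\medskip\noindent\textbf{Case II: $B\le e^Q$.} Write a unit vector as $w=mu+w'$ with $w'\perp u$. Then
\[
\big|\,|w\cdot x|-\sgn(mz)\,w\cdot x\,\big|\le2|w'\cdot x|\,\one\{|w'\cdot x|\ge|mz|\}.
\]
On the set $\Omega=\{|z|\ge\zeta\}$, the right side has norm at most $C\exp(-\zeta^2m^2/(8|w'|^2))$. We multiply this by $m^{2s_1}\le e^{-s_1|w'|^2}$. The product is at most $Ce^{-Q^2/2}$. This is clear if $|w'|^2\ge\frac12$, and otherwise it follows from $s_1|w'|^2+\zeta^2/(16|w'|^2)\ge\zeta\sqrt{s_1}/2$.

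Integrate against $\nu$, and note that $CBe^{-Q^2/2}\le\rho^2\le\varepsilon\rho$. We find a vector $a$ such that
\[
Y\one_\Omega\approx(S^{s_1}R)\one_\Omega\approx F_a\one_\Omega,\qquad\text{where }F_a=\sgn(z)\,a\cdot x .
\]
We next show that $a$ is small. We have $\|F_a\|=|a|$ and $\|F_a\one_{\Omega^c}\|\le C\sqrt\zeta\,|a|$. The coefficients of $F_a$ were identified before \eqref{jet}, and \eqref{sigma} gives $\|F_a-\Pi_{<P}F_a\|\le CP^{-1/4}|a|$. Also $\|\Pi_{<P}Y\|\le\sqrt P\,\|GY\|\le\sqrt P\,\varepsilon s_1^C\rho$. Taking $P=1/\varepsilon$, we obtain $\ip{F_a}Y=\oo\rho|a|$. Consequently
\[
\tfrac12|a|^2\le\ip{F_a}{F_a\one_\Omega}=\ip{F_a}Y-\ip{F_a\one_{\Omega^c}}Y+\oo\rho|a|\le\big(C\sqrt\zeta+\oo\big)\rho|a| .
\]
Hence $\|Y\one_\Omega\|\le(C\sqrt\zeta+\oo)\rho$. Finally, $\|zY\|^2\le\zeta^2\|Y\|^2+\|z^2Y\|\,\|Y\one_\Omega\|$, and \eqref{mom} completes the proof of \eqref{slab}.

\subsubsection{Dilation}
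Take $s=s_0+1$ and $e=u$ in \eqref{symm}. This gives
\[
\ip R{(Z+\tfrac12)S^sR}=\ip{zR}{\partial_u(S^s-T^s)R}+\tfrac12\ip{z^2R}{T^sR}+\tfrac12\ip R{(S^s-T^s)R}+\tfrac12\ip R{[Z,T^s]R}.
\]
The last two terms are $\oo\rho^2$, by \eqref{Y} and \eqref{comm}. The second term equals $\frac12\ip{zR}{zY}+\oo\rho^2$.

For the first term we use \eqref{tele}. Let $0\le t\le s_0$ and $F=S^{s_0-t}R$. Then $GF\approx0$ and $T^{2t}F\approx T^{s_0+t}R\approx Y$. By \eqref{move} and \eqref{mom},
\[
\|T^tzF\|^2=\ip{zF}{zY}+\oo\rho^2\le Q^C\rho\|zY\|+\oo\rho^2 .
\]
Inserting \eqref{slab} and summing over $t$, and then over $i$, we conclude that
\[
\sum_i\ip R{(Z_i+\tfrac12)S_i^sR}\le\big(Q^C\zeta^{1/8}+\oo\big)\rho^2 .
\]
Choose $A_2$ so that $Q^C\zeta^{1/8}\le\frac12$. Then choose $A_1$ so that $|\oo|\le\frac12$, and finally choose $C_*$ as required for \eqref{high}. The right side is then at most $\rho^2$. By \eqref{stat1}, the left side is at least $\frac32(1-CQ\delta)\rho^2>\rho^2$. This contradiction proves the proposition. \qed

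\subsection{Proof of Theorem \ref{main}}
Write $\cL=\cL(\theta)$. If $|\beta|^2\ge\cL$, then $|\nabla_b\cL|\ge\cL$ and we are done. Otherwise \eqref{grad} gives $4\cL\le\rho^2\le8\cL$.

We apply Proposition \ref{key} with $\kappa_j=0$ and $Q=MD\log(1/\cL)$. Since $MD\ge3$, the assumption $\cL\le(MD)^{-C}$ implies $\rho\le Q^{-C_*}$ when $C$ is large. Hence $\Gamma>Q^{-C_*}\rho^2$. On the other hand, \eqref{grad} gives
\[
\Gamma\le4\sum_j|w_j||\nabla_{w_j}\cL|+2B|\nabla_b\cL| .
\]
This proves \eqref{loj}. \qed

\subsection{Proof of Corollary \ref{cor}}
At a critical point, $f_\theta$ is the orthogonal projection of $f^*$ onto the span of the linear functions and the hidden units. This span contains both functions $\phi(\pm\bar w_j\cdot x)$.

In (a), replace each $u_i$ in $f^*$ by the nearby vector $\pm\bar w_j$. This changes $f^*$ by at most $(MD)^{-C}$ in norm. So $\cL(\theta)\le(MD)^{-2C}$, and Theorem \ref{main} applies.

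In (b), let $\cL_t$ be the loss after $t$ rounds. Orthogonality gives
\[
2\cL_t=\ip{f^*-f_\theta}{f^*}\le\max_{|w|=1}\big|\ip{f^*-f_\theta}{\phi(w\cdot x)}\big| .
\]
The new unit thus has correlation at least $\cL_t$ in absolute value, and its squared norm is $\frac12$. Hence $\cL_{t+1}\le\cL_t-\cL_t^2$, which implies $\cL_t\le1/t$. Once $t\ge(Md)^C$, Theorem \ref{main} forces $\cL_t=0$. \qed

\section{Proof of local convergence results}\label{conv}
Let $\cL_\lambda=\cL+\frac\lambda2(|v|^2+|W|^2)$, and let $\epsilon_0$ be the right side of \eqref{init}. We take the exponent in \eqref{init} large. Then $\epsilon_0$ and $M\lambda$ are smaller than any numerical constant we need. Define
\[
\Theta=\{\theta:\ \cL_\lambda(\theta)\le\epsilon_0\text{ and }|v_j|\le|w_j|\text{ for all }j\}.
\]
This set contains $\theta_0$. On it we have $|v|^2+|W|^2\le2/\lambda$ and $\sum_j|c_j|\le1/\lambda$. Since $|\beta|\le1$, we also have $|b|\le C/\lambda$.

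\subsection{Key lemmas}

\begin{lemma}\label{near}
If $\theta\in\Theta$ and $|\nabla\cL_\lambda(\theta)|\le\lambda^3$, then $\cL_\lambda(\theta)\le\sqrt\lambda$.
\end{lemma}

\begin{proof}
Set $\kappa_j=4\lambda|w_j|^2$. By \eqref{grad}, the gradients in $b$ and $W$ give $|\beta|\le\lambda^3$ and $\Gamma\le C\lambda^2$. Since $v_j^2\le|c_j|$, the gradient in $v$ gives
\begin{equation}\label{vstat}
\sum_j|c_j|\big(|g(\bar w_j)|-4\lambda\big)_+\le C\lambda^2 .
\end{equation}
From $\rho^2=\int g\,d\nu$ we also get
\begin{equation}\label{kap}
\kappa\le\max_i|g(u_i)|+\Gamma .
\end{equation}
If $\rho\le\sqrt\lambda$, then $\kappa\le2\sqrt\lambda$, and so $\cL_\lambda\le\rho^2/8+|\beta|^2/2+\kappa/4\le\sqrt\lambda$. It remains to rule out $\rho>\sqrt\lambda$.

Fix $u=u_i$ and $t=\lceil\rho^{-1/2}\rceil$, and recall that $\rho^2\le8\epsilon_0$. Taking the expectation of $S^tR$ in \eqref{var} and using \eqref{Snorm}, we find $|\int m^{2t}d\nu|\le C\rho^{3/8}$. The atoms with $1-m^2\ge\rho^{1/4}$ include all the other planted units, and they contribute at most $B\exp(-\rho^{-1/4})$ to this integral. Both bounds are below $1/(4M)$.

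As $|v_i^*|\ge1/M$, the units with $1-m^2<\rho^{1/4}$ must have $\sum|c_j|\ge1/(2M)$. By \eqref{vstat}, one of them has $|g(\bar w_j)|\le5\lambda$. The function $g$ is even and $\rho$-Lipschitz, so $|g(u_i)|\le5\lambda+2\rho^{9/8}$.

Now \eqref{kap} and $\lambda<\rho^2$ give $\kappa\le8\rho^{9/8}$ and $\Gamma\le C\rho^4$. Take $Q=2M\log(1/\lambda)$. Since $\rho^2\le8\epsilon_0$, all three inequalities in \eqref{contra} hold. This contradicts Proposition \ref{key}.
\end{proof}

\begin{lemma}\label{step}
On the event of Lemma \ref{unif}, let $\theta\in\Theta$ and $\theta'=\theta-\lambda^2\nabla\widehat\cL_\lambda(\theta)$. Then $|\nabla\widehat\cL_\lambda(\theta)-\nabla\cL_\lambda(\theta)|\le\lambda^3/2$, all units obey $|v_j'|\le|w_j'|$, and
\[
\cL_\lambda(\theta')\le\cL_\lambda(\theta)+\nabla\cL_\lambda(\theta)\cdot(\theta'-\theta)+C\lambda^{-1}|\theta'-\theta|^2 .
\]
\end{lemma}

\begin{proof}
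A linear function is a difference of two ReLU units. So $f^*-f_\theta$ is a combination of unit-norm ReLU units whose coefficients have absolute sum at most $C/\lambda$. Let $\hat h_j=\widehat\E[(y-f_\theta)\phi'(w_j\cdot x)x]$. Lemma \ref{unif} and the bound on $\E[\xi\mid x]$ give $|\hat h_j-h_j|\le C\lambda^4$. The same bound holds for the gradient in $b$. The total gradient error is therefore at most $C\lambda^{7/2}\le\lambda^3/2$. Also $|\hat h_j|\le2$.

The update reads $v_j'=(1-\lambda^3)v_j+\lambda^2w_j\cdot\hat h_j$ and $w_j'=(1-\lambda^3)w_j+\lambda^2v_j\hat h_j$. The cross terms cancel in the difference of squares, and
\[
|w_j'|^2-v_j'^2\ge\big((1-\lambda^3)^2-\lambda^4|\hat h_j|^2\big)\big(|w_j|^2-v_j^2\big)\ge0 .
\]

Put $a_j=w_j'-w_j$, so that $|a_j|\le|w_j|/2$. We expand
\[
\cL(\theta')=\cL(\theta)+\ip{f_\theta-f^*}{f_{\theta'}-f_\theta}+\tfrac12\|f_{\theta'}-f_\theta\|^2 .
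\]
The last term is at most $C\lambda^{-1}|\theta'-\theta|^2$ by the Cauchy--Schwarz inequality. The function $f_{\theta'}-f_\theta$ differs from its linearization by at most
\[
\sum_j|v_j'-v_j||a_j\cdot x|+\sum_j|v_j||a_j\cdot x|\,\one\{|w_j\cdot x|\le|a_j\cdot x|\}.
\]
The first sum has norm at most $|\theta'-\theta|^2$. In the second, each indicator describes a planar double wedge of angle $O(|a_j|/|w_j|)$. So for every unit vector $e$,
\[
\E\big[|x_e||a_j\cdot x|\,\one\{|w_j\cdot x|\le|a_j\cdot x|\}\big]\le C|a_j|^2/|w_j| .
\]
Since $|v_j|\le|w_j|$, pairing the second sum with $|f_\theta-f^*|$ gives at most $C\lambda^{-1}|\theta'-\theta|^2$. The penalty is quadratic, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{gd}}
We work on the event of Lemma \ref{unif}, which depends on neither $k$ nor $\theta_0$. Suppose $\theta_\tau\in\Theta$. If $|\nabla\cL_\lambda(\theta_\tau)|\ge\lambda^3$, Lemma \ref{step} gives
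\[
\cL_\lambda(\theta_{\tau+1})\le\cL_\lambda(\theta_\tau)-\big(\tfrac12\lambda^2-C\lambda^3\big)|\nabla\cL_\lambda(\theta_\tau)|^2\le\cL_\lambda(\theta_\tau)-\lambda^8/4 .
\]
Otherwise, the two lemmas give $\cL_\lambda(\theta_{\tau+1})\le\sqrt\lambda+C\lambda^8\le2\sqrt\lambda\le\epsilon_0$. In both cases $\theta_{\tau+1}\in\Theta$. By induction,
\[
\cL(\theta_\tau)\le\cL_\lambda(\theta_\tau)\le\max\big(\epsilon_0-\tau\lambda^8/4,\ 2\sqrt\lambda\big).
\]
As $\epsilon_0\le1/4$, the theorem follows. \qed

\begin{thebibliography}{99}\small
\bibitem{AS} S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{Barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
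\bibitem{Chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022.
\bibitem{DDPS} Q. Denoyelle, V. Duval, G. Peyr\'e and E. Soubies. The sliding Frank--Wolfe algorithm and its application to super-resolution microscopy. \emph{Inverse Problems} 36, 2020.
\bibitem{DKKZ} I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
\bibitem{DHL} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{GLM} R. Ge, J. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
\bibitem{GGJKK} S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.
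\bibitem{LLWW} B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50, 2022.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem{Poh} S. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. \emph{Soviet Math. Dokl.} 6, 1965.
\bibitem{SS18} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
\bibitem{SYS} I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.
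\bibitem{SJL} M. Soltanolkotabi, A. Javanmard and J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926, 2017.
\bibitem{TXS} B. Tinaz, C. Xie and M. Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476, 2026.
\bibitem{vdVW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wid} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} 5, 1971.
\bibitem{XD} W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.
\bibitem{Zhong} K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
\bibitem{ZG} M. Zhou and R. Ge. How does gradient descent learn features --- a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
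\bibitem{ZGJ} M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
\bibitem{ZLC} Z. Zhu, F. Liu and V. Cevher. How gradient descent balances features: a dynamical analysis for two-layer neural networks. ICLR, 2025.
\bibitem{ZGBL} J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix
\section{Proof of preliminary lemmas}\label{appA}
\subsection{Proof of Lemma \ref{ST}}
The functions $S^tR$ are Lipschitz, so $\|G^{-1}S^tR\|<\infty$. The identities below are justified by truncating the Hermite series and passing to the limit in this norm.

Each of $\partial_e$ and $\partial_e^*$ shifts the index $(q,\ell)$ by a fixed unit step, and has norm at most $\sqrt{p+1}$ on the block $(q,\ell)$. Across such a step, the entry of $T^s$ changes by at most $Cs/(p+1)$. Since $x_e=\partial_e+\partial_e^*$, this gives the first two bounds in \eqref{comm}.

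For the third, fix $\ell$ and write $T_q=q/(p+1)$. Then
\[
([Z,T^s]F)_{q,\ell}=-\alpha_q(T_{q+2}^s-T_q^s)F_{q+2,\ell},\qquad T_{q+2}-T_q=\frac{2(1-T_{q+2})}{p+1}.
\]
The bound follows from the mean value theorem and $\alpha_q\le2(p+1)$.

Next, for even $F$ we have $(SF)_{q,\ell}=\big(qF_{q,\ell}-(ZF)_{q,\ell}\big)/(p-1)$ and $ZF=\partial_u(zF)-F$. Hence
\[
((S-T)F)_{q,\ell}=-\frac{(\partial_u(zF))_{q,\ell}}{p-1}+\frac{2q+p+1}{p^2-1}\,F_{q,\ell}.
\]
Here $p$ is even and $T_q\le T_{q+1}$, so
\[
\|G^{-1}T^t(S-T)F\|\le C\|T^tzF\|+C\|GF\| .
\]
Now \eqref{tele} follows from $S^s-T^s=\sum_{t<s}T^t(S-T)S^{s-1-t}$.

Finally, $\ip R{XT^sR}$ equals both $\ip{X^*R}{T^sR}$ and $\ip{XR}{T^sR}+\ip R{[X,T^s]R}$. Averaging these and using $X+X^*=x_ez-e\cdot u$ proves \eqref{symm}. \qed

\subsection{Proof of Lemma \ref{cut}}
Let $\cE=\sum\chi_J(\omega_{q,\ell})\|R_{q,\ell}\|^2$. Write $\psi_J(S)=\sum_t\pi_tS^t$. Then $\pi$ is a probability vector supported in $[2J,4J]$, with $\pi_t\le1/J$ and $|\pi_{t+1}-\pi_t|\le1/J^2$. Dropping the index $\ell$, we must bound
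\[
\sum_\ell\sum_q\sum_t\pi_t\,\frac{\sigma_q}{\sigma_{q+2t}}\,\ip{R_q}{R_{q+2t}} .
\]

\medskip\noindent\textbf{Terms with $\ell\ge3$ or $q>J$.} If $\ell\ge3$, then $\gamma\ge(\ell+1)/16$. By \eqref{sigma} and Bernoulli's inequality,
\[
\frac{\sigma_q}{\sigma_{q+2t}}\le\Big(1+\frac{4J}{(\ell+1)\omega_q}\Big)^{-(\ell+1)/16}\le\Big(1+\frac J{\omega_q}\Big)^{-1/4}.
\]
If $\ell\le2$ and $q>J$, the ratio is positive and equals $1+O(J/q)$, while $\omega_q\asymp q$. In both cases
\[
0<\frac{\sigma_q}{\sigma_{q+2t}}\le\one\{\omega\ge J\}+C\chi_J(\omega)
\]
holds for $\omega=\omega_q$. It also holds for $\omega=\omega_{q+2t}$, because $\omega_q\le\omega_{q+2t}\le\omega_q+8J$ implies $\chi_J(\omega_q)\le2\chi_J(\omega_{q+2t})$. Now use $\ip{R_q}{R_{q+2t}}\le\frac12\|R_q\|^2+\frac12\|R_{q+2t}\|^2$. These terms contribute at most $\sum_{\omega_{q,\ell}\ge J}\|R_{q,\ell}\|^2+C\cE$.

\medskip\noindent\textbf{Terms with $\ell\le2$ and $q\le J$.} Fix $\ell$. The terms sum to $\sum_{q\le J}\sigma_q\ip{R_q}{U_q}$, where $U_q=\sum_t\pi_tR_{q+2t}/\sigma_{q+2t}$. The indices $q+2t$ lie in $[4J,9J]$, where $\chi_J\asymp1$ and $|\sigma|\asymp J^\gamma$. The two bounds on $\pi$ and the Cauchy--Schwarz inequality give
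\[
\|U_q\|\le CJ^{-1/2-\gamma}\sqrt\cE,\qquad\qquad \|U_q-U_{q_0}\|\le C\,\frac qJ\,J^{-1/2-\gamma}\sqrt\cE .
\]
Set $U=0$ if $\ell=2$, in which case $\gamma=-\frac14$. Set $U=U_{q_0}$ if $\ell\le1$, in which case $\gamma+1\ge-\frac14$. In both cases
\[
\|\sigma_q(U_q-U)\|\le CJ^{-1/2}\Big(\frac J{q+1}\Big)^{1/4}\sqrt\cE .
\]
For $q\le J$ we have $\chi_J(\omega_q)\asymp((q+1)/J)^{1/4}$. Therefore
\[
\sum_{q\le J}\big|\sigma_q\ip{R_q}{U_q-U}\big|\le C\cE\,\Big(\frac1J\sum_{q\le J}\Big(\frac J{q+1}\Big)^{3/4}\Big)^{1/2}\le C\cE .
\]
It remains to bound $\ip{\sum_{q\le J}\sigma_qR_q}{U}$ for $\ell\le1$. Here $-\frac54\le\gamma\le-\frac34$, and \eqref{jet} gives
\[
\Big\|\sum_{q\le J}\sigma_qR_q\Big\|\le C|\nabla g(u)|+C\sqrt\cE\,\Big(\sum_{q>J}q^{2\gamma}(q/J)^{1/4}\Big)^{1/2}\le C|\nabla g(u)|+CJ^{1/2+\gamma}\sqrt\cE .
\]
Multiplying by the bound on $\|U\|$ yields at most $C\cE+CJ^{3/2}|\nabla g(u)|^2$. \qed

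\section{Proof of Lemma \ref{unif}}\label{appB}
We bound $(\widehat\E-\E)[AIx_e]$ uniformly over $A$, $I$ and unit vectors $e$. Let $\Lambda=C\sqrt{\log(1/\lambda)}$. Clip $x_e$ to $[-\Lambda,\Lambda]$, and clip $A$ in the same way unless $A=\xi$.

We first bound the error made by clipping. With probability at least $1-e^{-n/2}$, we have $\widehat\E x_e^2\le9$ for all $e$. On this event the function
\[
\Psi(e)=\big(\widehat\E(|x_e|-\Lambda)_+^2\big)^{1/2}
\]
is $3$-Lipschitz in $e$. For fixed $e$, it has mean at most $\lambda^6$ and is $n^{-1/2}$-Lipschitz in the inputs. By Gaussian concentration, it exceeds $2\lambda^6$ with probability at most $e^{-d/(2\lambda)}$. We take a union bound over a $\lambda^6$-net of size $(3\lambda^{-6})^d$. Altogether, $\sup_e\widehat\E x_e^2\le9$ and $\sup_e\Psi(e)\le5\lambda^6$, except with probability $\lambda/3$.

Markov's inequality gives $\widehat\E\xi^2\le3/\lambda$, except with probability $\lambda/3$. By the Cauchy--Schwarz inequality, clipping then changes each sample average and each expectation by at most $C\lambda^{11/2}$.

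The clipped functions are products of at most three factors. Each factor is either $\xi$ or ranges over a bounded VC-subgraph class of index $O(d)$. The class therefore has an envelope of norm at most $C\Lambda^2$, and its uniform covering numbers at relative radius $t$ are at most $(C/t)^{Cd}$ \cite[Theorem 2.6.7]{vdVW}. For such a class, the expected supremum of $|\widehat\E-\E|$ is at most $C\Lambda^2\sqrt{d/n}$ \cite[Theorem 2.14.1]{vdVW}. By Markov's inequality, the supremum is at most $C\Lambda^2\lambda^{11/2}$, except with probability $\lambda/3$. For small $\lambda$, the two errors sum to at most $\lambda^5$. \qed

\end{document}
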